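# A SHARP WORST-CASE LIMIT ON REPLACING CIRCULATION BY DEPTH IN SINGLE-HEAD SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax head is diffusive exactly when the circulation in its normal form vanishes. Products of diffusive heads can circulate, so depth might substitute for circulation. We determine how well it does in the worst case, comparing token-mixing matrices in Frobenius norm as the number V of tokens grows. We allow unmasked single-head stacks of any depth with r ≤ V zero-initialized registers, in which every layer is diffusive or has a convex skip connection of weight bounded below. The worst-case relative error in reproducing one head is (1 − r/V)/√2 + o(1), and two diffusive layers already achieve it. The same formula holds for continuous-time attention flows with arbitrary time-dependent heads. Weak circulation is no easier to replace. At every fixed positive circulation strength, we construct scaled dot-product heads of polylogarithmic dimension for which no such stack without registers asymptotically improves on deleting the circulation.

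## 1 INTRODUCTION

Attention is often modeled as diffusion on a graph of tokens (Chamberlain et al., 2021; Sander et al., 2022). Anonymous (2026) identifies what this model omits. Every head can be written uniquely as

$$A=\operatorname{softmax}_j(\log K+\zeta+1\beta^\top),$$

and it is diffusive if and only if the circulation ζ is zero. That work reads a general head as one step of an advection-diffusion flow and argues that diffusion dominates the flow. Its experiments nevertheless find that deleting ζ changes the outputs of trained late-layer heads by 35–47%. It also tests two successive applications of the resulting metric head. Candanedo (2026) studies a related splitting of the scores, and Dahlem et al. (2026) record that the distance from a head to the symmetric matrices is the norm of its skew part.

This leaves open whether a better choice of diffusive layers, or more of them, could close the gap. There is reason to expect so. Every real square matrix is a product of two symmetric matrices, by a theorem of Frobenius (see Bosch, 1986). Periodically varying rates that obey detailed balance can also reproduce the mean currents of an irreversible chain (Raz et al., 2016).

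The obstructions we know of concern exact representation or representation in the limit. Some nonnegative matrices have no nontrivial factorization (Richman & Schneider, 1974), and generators of the stochastic matrices have been described in dimensions two and three (vom Ende & Shahbeigi, 2024). Closest to our setting, Owen et al. (2019) show that V − 1 hidden states let a continuous-time chain approximate any stochastic matrix, and that nontrivial permutations need one. These results do not bound the error of long products of general reversible matrices, which include all permutations.

We find that error asymptotically, in Frobenius norm, for single-head stacks on the complete graph. Our contributions are as follows. **(1)** For every fixed circulation strength, we construct heads whose distance from all diffusive or convex-residual stacks with r registers is (1 − r/V + o(1)) times the norm of their skew part (Theorem 3.1). **(2)** We prove this by showing that the useful part of a stack of any depth lies in a linear space with a short description and large codimension (Propositions 3.3 and 3.4). **(3)** We give a two-layer construction for every head, which identifies the worst-case relative error as (1 − r/V)/√2 + o(1), both for stacks and for advection-diffusion flows (Theorem 4.1 and Corollary 4.2).

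## 2 THE PROBLEM SETTING

Write [V] = {1, …, V}, $\operatorname{sym}A=\frac12(A+A^\top)$, $\operatorname{skew}A=\frac12(A-A^\top)$ and $\tilde m=\operatorname{diag}m$. Inner products and distances between matrices are Frobenius. A *head* is a row-stochastic matrix with positive entries.

**Normal Coordinates.** We use two facts from Anonymous (2026, Theorem 2.3 and Corollaries 3.5–3.6). First, ζ = 0 if and only if $\tilde mA$ is symmetric for some positive vector m. Such a head is called *diffusive*. Second, a scaled dot-product head $A=\operatorname{softmax}_j(FWF^\top)$ with centered tokens, meaning $F^\top1=0$, has

$$\log K=\operatorname{sym}(FWF^\top),\qquad \zeta=\operatorname{skew}(FWF^\top),\qquad \beta=0. \tag{1}$$

Deleting the circulation gives the diffusive head $A_{\rm met}=\operatorname{softmax}_j(\log K+1\beta^\top)$.

**Stacks and Registers.** Append r registers (cf. Darcet et al., 2024) to the V tokens, where 0 ≤ r ≤ V, and let N = V + r. Registers start with value zero and are discarded at the output. Fix c ∈ (0, ½]. A *layer* is a nonnegative N × N matrix R with R1 ≤ 1 that is either

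- *reversible*: $\tilde mR$ is symmetric for some positive m; or
- *lazy*: $R_{zz}\ge c$ for every z.

Diffusive heads are reversible layers. The residual step (1 − h)I + hA′ is a lazy layer for every head A′ and every 0 ≤ h ≤ 1 − c, whatever the circulation of A′.

A *stack* is the [V] × [V] block of a product $R_1\cdots R_L$ of layers, and $\mathcal S_r$ is the set of stacks of all depths L. Each layer may have its own m, with no bound on the ratios of its entries. When approximating a head A, the layers may depend arbitrarily on A.

Let $\mathcal D_r\subset\mathcal S_r$ consist of the stacks of two diffusive heads. Let $\mathcal F_r$ consist of the [V] × [V] blocks of finite-time propagators of

$$\dot F=(A(t)-I)F, \tag{2}$$

where A(t) is any piecewise continuous path of N × N heads. Equation (2) includes the advection-diffusion flow of Anonymous (2026) along any of its trajectories. Its small Euler steps are lazy, so $\mathcal F_r$ lies in the closure of $\mathcal S_r$.

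**Limits of Diffusive Heads.** Unequal weights let a diffusive head be far from symmetric. For a positive vector m and a *band function* b: [N] → [N], let $\mathcal C(m,b)$ be the space of real matrices C with

$$C_{zz'}=0\ \text{ if } b(z')<b(z),\qquad m_zC_{zz'}=m_{z'}C_{z'z}\ \text{ if } b(z')=b(z).$$

We call a matrix *triangular* if it is so in some ordering of the positions. This corresponds to an injective b.

**Proposition 2.1.** *Every row-stochastic matrix in $\mathcal C(m,b)$ is a limit of diffusive heads. A triangular row-stochastic matrix is also a limit of propagators of (2).*

All proofs are in Appendix B.

## 3 HEADS WHOSE CIRCULATION DEPTH CANNOT RECOVER

The main result exhibits heads for which unlimited depth is asymptotically no better than depth two. The parameter τ sets the strength of the circulation.

**Theorem 3.1.** *Fix τ ∈ (0, 1], c ∈ (0, ½] and g₀ ≥ 1. For all large V there is a scaled dot-product head A on V tokens, with embedding dimension O(log⁹ V) and β = 0, such that $|\operatorname{skew}A|_F/|\operatorname{sym}A|_F\to\tau$ and, uniformly in 0 ≤ r ≤ V,*

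$$\inf_{P\in\mathcal S_r,\ 0\le g\le g_0}|A-gP|_F=\Big(1-\frac rV+o(1)\Big)\,|\operatorname{skew}A|_F .$$

*The same formula holds for $\operatorname{dist}(A,\mathcal D_r)$. If τ = 1, then log K = 0. If τ < 1, then $\max_{i,j}|\zeta_{ij}|\to\operatorname{artanh}\tau$ and*

$$|A-A_{\rm met}|_F=(1+o(1))\,|\operatorname{skew}A|_F .$$

For τ < 1 and r = 0, the ablation ζ = 0 is therefore asymptotically optimal among all stacks. Recovering a fixed fraction of the error it leaves requires a number of registers proportional to V.

**Skeletons.** The heads in Theorem 3.1 are close to sparse random matrices. To see why they are hard, follow attention mass from a query to a key through a stack. At an intermediate layer, a position is useful only if it is tied to a few queries or to a few keys. Almost no position can be tied to both, because this creates large entries in the product. The two roles therefore compete for the N positions. The following definition records this structure. We identify a subset of [N] with its diagonal 0–1 matrix.

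**Definition 3.2.** A *skeleton* of length k consists of sets $X_t,Y_t\subseteq[N]$ for 0 ≤ t ≤ k, with $X_t\cap Y_t=\emptyset$ and $X_0,Y_k\subseteq[V]$. For 1 ≤ t ≤ k, it also has a real N × N matrix $T_t$ and a matrix space $\mathcal C_t$. Each step t is of one of two kinds.

- In a *free* step, $\mathcal C_t=\mathbb R^{N\times N}$. Its *cost* is $\binom{h_t}2$, where $h_t=(|X_{t-1}|+|Y_t|-N)_+$.
- In a *balanced* step, $\mathcal C_t=\mathcal C(m_t,b_t)$ and $T_t\in\mathcal C_t$. Moreover, $(T_t)_{zz'}=0$ whenever $z\in X_{t-1}$ and $z'\in Y_t$ lie in the same band. Its cost is zero.

The *space* $\mathcal E$ of the skeleton is the set of all products $X_0G_1\cdots G_kY_k$, where

$$G_t=X_{t-1}T_tX_t+X_{t-1}C_tY_t+Y_{t-1}T_tY_t,\qquad C_t\in\mathcal C_t. \tag{3}$$

The skeleton has *size at most* Λ if k ≤ Λ and each $T_t$ has at most ΛV nonzero entries.

A path from $X_0$ to $Y_k$ in (3) crosses from the X sets to the Y sets exactly once. The product is thus linear in $(C_1,\dots,C_k)$, and $\mathcal E$ is a linear subspace of $\mathbb R^{V\times V}$.

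**Proposition 3.3.** *The space of a skeleton of total cost κ has codimension at least $\binom{V-r}2-\kappa$.*

A balanced step may change the roles of many positions at once, which appears to gain many dimensions. The proof shows that detailed balance imposes at least as many equations as are gained. Next, stacks of any depth reduce to skeletons of bounded size.

**Proposition 3.4.** *For 0 < ε < 1 there are Λ(ε) and d₀(ε, c) with the following property. Let d ≥ d₀, and let $\Gamma\in\{0,1\}^{V\times V}$ be symmetric, with at most 3d ones per row and at most four ones common to any two distinct rows. Let $P\in\mathcal S_r$ satisfy $|P|_F^2\le9V/d$. Then some skeleton of size at most Λ and cost at most 2εV² has in its space a matrix P′ with*

$$0\le P'\le P\ \text{ entrywise},\qquad \langle\Gamma,P-P'\rangle\le\varepsilon V .$$

**Random Targets.** Let d = log² V, and let $\Xi\in\{0,1\}^{V\times V}$ have independent entries of mean p = d/V. Put $\Xi_\tau=\operatorname{sym}\Xi+\tau\operatorname{skew}\Xi$. A skeleton of bounded size has too few parameters to adapt to Ξ.

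**Proposition 3.5.** *Fix Λ, ε > 0 and τ ∈ (0, 1]. With probability tending to one as V → ∞, for every 0 ≤ r ≤ V, the space of every skeleton of size at most Λ satisfies*

$$\operatorname{dist}(\Xi_\tau,\mathcal E)\ge\tau\sqrt{p\,\operatorname{codim}\mathcal E}-\varepsilon\sqrt{Vd}.$$

These three propositions give the lower bound in Theorem 3.1.

## 4 APPLICATIONS OF THE LOWER BOUND

**The Worst-Case Error.** The pure-circulation heads with τ = 1 are asymptotically the hardest of all heads, because of the following upper bound.

**Theorem 4.1.** *For every head A on V ≥ 2 tokens and every 0 ≤ r ≤ V, some P in the closures of both $\mathcal D_r$ and $\mathcal F_r$ satisfies*

$$|A-P|_F^2\le\Big(\frac12\Big(1-\frac rV\Big)^2+\frac2V\Big)|A|_F^2 .$$

**Corollary 4.2.** *Let $\mathcal M_r$ be any of $\mathcal D_r$, $\mathcal F_r$ and $\mathcal S_r$, with c fixed. As V → ∞, uniformly in 0 ≤ r ≤ V,*

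$$\sup_{A}\frac{\operatorname{dist}(A,\mathcal M_r)}{|A|_F}=\frac{1-r/V}{\sqrt2}+o(1),$$

*where the supremum is over all heads on V tokens.*

Every head is a unit Euler step of (2). Yet without registers, every propagator of (2) can have squared error asymptotically at least half the energy of that head, however A(t) and the final time are chosen. In the language of Owen et al. (2019), Corollary 4.2 gives the asymptotic tradeoff between hidden states and worst-case relative Frobenius error.

**Output Error.** The gain g in Theorem 3.1 accounts for value matrices. If layer t acts on values by $U\mapsto R_tUW_t$, then the stack acts on token values by $U\mapsto PU\bar W$, where $\bar W$ is the product of the $W_t$.

**Corollary 4.3.** *Let A be as in Theorem 3.1. Fix $P\in\mathcal S_r$ and $\bar W\in\mathbb R^{n\times n}$ of operator norm at most g₀. If $U\in\mathbb R^{V\times n}$ has independent entries of mean zero and variance one, then*

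$$\left(\frac{\mathbb E|AU-PU\bar W|_F^2}{\mathbb E|AU|_F^2}\right)^{1/2}\ge\frac{\tau}{\sqrt{1+\tau^2}}\Big(1-\frac rV\Big)-o(1).$$

**Remark 4.4.** The restriction to one head per layer is necessary. Split A into its lower triangle and its strict upper triangle. In each part, send the missing row mass to one absorbing register. Both resulting matrices are triangular and row-stochastic. By Proposition 2.1, a sum of two parallel diffusive heads with one register approximates every head arbitrarily well.

## 5 CONCLUSION

For single-head stacks of diffusive or convex-residual layers, the worst-case relative Frobenius error in reproducing a head is (1 − r/V)/√2 + o(1), and depth beyond two does not improve it. The lower bound concerns constructed heads and makes no prediction about trained ones. It compares mixing operators, so it does not exclude fitting one particular value matrix. It does not cover feedforward sublayers or residual updates F + AFW with general W, and we have not optimized the o(1) term.

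## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified, and no numerical experiments were run.

## A CONCENTRATION AND SIGN PATTERNS

We use two classical tools.

**Theorem A.1** (Talagrand, 1995; see Ledoux, 2001, Corollary 4.10). *Let f be a convex function, 1-Lipschitz in the Euclidean norm, of independent [0, 1]-valued random variables. If M is a median of f, then $\Pr(|f-M|\ge s)\le4e^{-s^2/4}$ for all s ≥ 0.*

Integration gives $\mathbb E(f-M)^2\le16$. Hence $M\ge(\mathbb Ef^2)^{1/2}-4$ when f ≥ 0. Applying this to the distance from a subspace follows Tao & Vu (2006).

**Theorem A.2** (after Warren, 1968; see Matoušek, 2002, Theorem 6.2.1). *If M ≥ D ≥ 2, then M real polynomials of degree at most Δ in D variables realize at most $(50\Delta M/D)^D$ sign patterns in $\{-,0,+\}^M$.*

## B OMITTED STATEMENTS AND PROOFS

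### B.1 SECTION 2

*Proof of Proposition 2.1.* Let $R\in\mathcal C(m,b)$ be row-stochastic. For s > 0 and b(z) ≤ b(z′), set

$$M_{zz'}=M_{z'z}=1+s^{b(z)}m_zR_{zz'}.$$

This is consistent within a band, so M is symmetric and positive. As s → ∞, we have $s^{-b(z)}M_{zz'}\to m_zR_{zz'}$ for all z and z′. The row normalization of M is therefore a diffusive head converging to R.

Now let R be upper triangular. Then $R=J_N\cdots J_1$, where $J_z$ is the identity with its zth row replaced by that of R. Consider one factor $J=J_z\ne I$, and put $a=J_{zz}<1$. Since $(J-I)^2=-(1-a)(J-I)$, the matrix exponential is

$$e^{t(J-I)}=I+\frac{1-e^{-(1-a)t}}{1-a}(J-I).$$

This equals J for some finite t if a > 0, and tends to J if a = 0. Approximating J by heads and concatenating the flows proves the claim. □

### B.2 SECTION 3

*Proof of Proposition 3.3.* **Reduction to one band.** We first replace each balanced step by a sequence of free steps of cost zero and balanced steps with a single band, without shrinking $\mathcal E$.

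Let step t have bands $B_j=b_t^{-1}(j)$, and write $T=T_t$. For 0 ≤ j ≤ N, define

$$X^j=(X_{t-1}\cap B_{\le j})\cup(X_t\cap B_{>j}),$$

and define $Y^j$ in the same way. These two sets are disjoint. For j = N, …, 1, insert the following two steps.

1. A free step from $(X^j,Y^j)$ to itself, with matrix $I+B_jTB_{>j}$. Its cost is zero.
2. A step from $(X^j,Y^j)$ to $(X^{j-1},Y^{j-1})$, with matrix $I-B_j+B_jTB_j$.

The second step is balanced with weights $m_t$ and a single band. Its required zeros inside $B_j$ come from those of T. Outside $B_j$, its matrix is diagonal and the sets do not change.

Let G be given by (3) for some $C\in\mathcal C_t$. Use $B_jCB_{>j}$ and $B_jCB_j$ in place of C in the two new steps. The product of their two matrices (3) is

$$(X^j+Y^j)(I-B_j)+B_jG.$$

The matrix G has no entry leading to a lower band. By descending induction, the product over j = N, …, i + 1 is therefore $(X_{t-1}+Y_{t-1})B_{\le i}+B_{>i}G$. For i = 0 this is G. We may thus assume that every balanced step has one band.

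**Counting without symmetry.** Define

$$\Phi_t=X_0T_1X_1\cdots T_tX_t,\qquad \Psi_t=Y_tT_{t+1}Y_{t+1}\cdots T_kY_k,$$

viewed as V × N and N × V matrices. Expanding (3) gives $\mathcal E=\sum_t\Phi_{t-1}\mathcal C_t\Psi_t$. The column spaces $\mathcal U_t$ of $\Phi_t$ decrease with t, and the row spaces $\mathcal W_t$ of $\Psi_t$ increase. Let $\alpha_t$ and $\gamma_t$ be their respective dimensions. Then

$$\mathcal E\subseteq\mathcal H:=\sum_t\mathcal U_{t-1}\otimes\mathcal W_t .$$

In bases adapted to the two flags, $\dim\mathcal H$ is the number of cells in $\bigcup_t[\alpha_{t-1}]\times[\gamma_t]$. Exactly $\binom{V-r}2$ cells (i, j) of [V]² have i + j ≥ N + 2. The tth rectangle contains at most $\binom{n_t}2$ of them, where $n_t=(\alpha_{t-1}+\gamma_t-N)_+$. Consequently,

$$\operatorname{codim}\mathcal H\ge\binom{V-r}2-\sum_t\binom{n_t}2 . \tag{4}$$

For a free step, $n_t\le h_t$. It remains to recover $\binom{n_t}2$ equations from each balanced step.

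**Equations from detailed balance.** Fix a balanced step t. Write $X=X_{t-1}$, $Y=Y_t$, $T=T_t$ and $m=m_t$. The ranges of $\tilde m^{-1}\Phi_{t-1}^\top$ and $\Psi_t$ lie in $\mathbb R^X$ and $\mathbb R^Y$. Their intersection has dimension at least $\alpha_{t-1}+\gamma_t-|X\cup Y|$, and its vectors f are supported on X ∩ Y.

The matrix T vanishes on X × Y, and hence on Y × X because $\tilde mT$ is symmetric. Thus Tf vanishes on X ∪ Y. Requiring Tf = 0 imposes at most N − |X ∪ Y| further equations. We obtain linearly independent vectors $f_1,\dots,f_{n_t}$, and vectors $\phi_i,\psi_i\in\mathbb R^V$, with

$$Tf_i=0,\qquad \Phi_{t-1}^\top\phi_i=\tilde mf_i,\qquad \Psi_t\psi_i=f_i .$$

It follows that

$$\Psi_{t-1}\psi_i=Y_{t-1}Tf_i=0,\qquad \phi_i^\top\Phi_t=(\tilde mTf_i)^\top X_t=0.$$

For i < j, the functional $\ell_{ij}(Z)=\phi_i^\top Z\psi_j-\phi_j^\top Z\psi_i$ therefore vanishes on $\mathcal U_{s-1}\otimes\mathcal W_s$ for every s ≠ t. On the remaining summand,

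$$\ell_{ij}(\Phi_{t-1}C\Psi_t)=f_i^\top(\tilde mC-C^\top\tilde m)f_j .$$

These expressions vanish for $C\in\mathcal C_t$, and they are linearly independent as functions of an unrestricted C. The functionals from all balanced steps are thus jointly independent on $\mathcal H$ and vanish on $\mathcal E$. Together with (4), this proves the proposition. □

*Proof of Proposition 3.4.* Let μ > 8 be an integer, to be chosen in terms of ε alone, and put η = μ⁻³ and θ = μ⁻¹⁰. In this proof, constants in O(·) are absolute, and o(V) means V times a quantity that tends to zero as d → ∞ with μ fixed. Recall that N ≤ 2V.

Let $u_{t,z}\in\mathbb R^V$ be column z of $R_1\cdots R_t$, restricted to the token rows. Let $v_{t,z}\in\mathbb R^V$ be row z of $R_{t+1}\cdots R_L$, restricted to the token columns. Then

$$\sum_zu_{t,z}(x)\le1,\qquad |v_{t,z}|_1\le1,\qquad P=\sum_zu_{t,z}v_{t,z}^\top=\sum_{z,z'}u_{t-1,z}(R_t)_{zz'}v_{t,z'}^\top .$$

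All summands are nonnegative, so

$$\sum_z|u_{t,z}|_2^2|v_{t,z}|_2^2\le\frac{9V}d,\qquad \sum_{z,z'}|u_{t-1,z}|_2^2(R_t)_{zz'}^2|v_{t,z'}|_2^2\le\frac{9V}d . \tag{5}$$

**Checkpoints.** Define the disjoint sets

$$X_t=\{z:|u_{t,z}|_\infty\ge\eta>|v_{t,z}|_\infty\},\qquad Y_t=\{z:|v_{t,z}|_\infty\ge\eta>|u_{t,z}|_\infty\}.$$

Both $X_0$ and $Y_L$ lie in [V]. Make 0 a checkpoint. From the current checkpoint s, find the first t > s with $|X_t|<|X_s|-\varepsilon V$. Make t − 1 and t checkpoints, and continue from t. If no such t exists, make L a checkpoint and stop. Since $|X_0|\le V$, there are at most 3/ε steps between consecutive checkpoints.

A step from s to t will be balanced if t = s + 1 and $R_t$ is reversible, and free otherwise. Every free step has

$$|X_s|+|Y_t|-N\le\varepsilon V.$$

This is immediate if $|X_t|\ge|X_s|-\varepsilon V$. Otherwise t = s + 1 and $R_t$ is lazy, so (5) gives $|X_s\cap Y_t|\le9V/(d\eta^4c^2)\le\varepsilon V$ for large d. The total cost is at most $(3/\varepsilon)(\varepsilon V)^2/2\le2\varepsilon V^2$.

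**Useful paths.** A path $x=z_0,z_1,\dots,z_L=y$ with x, y ∈ [V] has weight $\prod_t(R_t)_{z_{t-1}z_t}$. Call it *useful* if $\Gamma_{xy}=1$. The total useful weight is ⟨Γ, P⟩.

For v ≥ 0, the hypotheses on Γ give $|\Gamma v|_2^2\le3d|v|_2^2+4|v|_1^2$. Combine this with (5), the bound $\sum_z|u_{t,z}|_2^2\le V$ and Cauchy–Schwarz. For any time t and set S, the useful paths with $z_t\in S$ have weight

$$\sum_{z\in S}u_{t,z}^\top\Gamma v_{t,z}\le\sum_{z\in S}\Big(\sqrt{3d}\,|u_{t,z}|_2|v_{t,z}|_2+2|u_{t,z}|_2\Big)\le8\sqrt{V|S|}. \tag{6}$$

We now discard useful paths in six ways. The first two apply at each checkpoint t.

*(i) Exceptional positions.* Discard a path if

$$|u_{t,z_t}|_1>\mu,\quad\text{or}\quad\sum_zv_{t,z}(y)>\mu,\quad\text{or}\quad|u_{t,z_t}|_\infty|v_{t,z_t}|_\infty>d^{-1/4}.$$

These conditions involve, respectively, at most V/μ positions at time t, at most 2V/μ positions at time L, and at most $9V/\sqrt d$ positions at time t. By (6), the loss is $O(V/\sqrt\mu)+o(V)$.

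*(ii) Positions tied to neither endpoint.* Discard a path if $u_{t,z_t}(x)<\eta$ and $v_{t,z_t}(y)<\eta$. Fix z, and obtain u and v from $u_{t,z}$ and $v_{t,z}$ by zeroing all entries that are at least η. Fewer than 2μ rows x have $(\Gamma v)_x\ge1/\mu$. Otherwise, inclusion–exclusion on 2μ such rows would give

$$1\ge|v|_1\ge2-4\eta\binom{2\mu}2>1.$$

Hence $u^\top\Gamma v\le|u|_1/\mu+2\mu\eta$. Summing over z bounds the loss by O(V/μ).

Once $d^{-1/4}<\eta^2$, each surviving path has exactly one of two types at each checkpoint:

- Type X: $z_t\in X_t$ and $u_{t,z_t}(x)\ge\eta$.
- Type Y: $z_t\in Y_t$, $v_{t,z_t}(y)\ge\eta$ and $|u_{t,z_t}|_\infty\le d^{-1/4}/\eta$.

It has type X at time 0 and type Y at time L.

Now fix consecutive checkpoints s < t, and let $Q=R_{s+1}\cdots R_t$. By (i), the surviving paths with $(z_s,z_t)=(z,z')$ weigh at most $\mu Q_{zz'}$.

*(iii) Returns from Y to X.* Discard paths of type Y at s and type X at t. Given (z, z′), there are at most μ/η choices of x, and each has $u_{s,z}(x)\le d^{-1/4}/\eta$. The loss is at most $N\mu d^{-1/4}/\eta^2=o(V)$.

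*(iv) Small entries within a type.* Discard paths that have the same type at s and t and satisfy $Q_{z_sz_t}<\theta$. In type X, fixing x leaves at most 1/η choices for each of $z_s$ and $z_t$. In type Y, fixing y leaves at most μ/η choices for each. At most 2Vμ²/η² pairs occur, so the loss is at most 2Vμ³θ/η² = 2V/μ.

The last two rules apply only to balanced steps, where $\tilde mQ$ is symmetric.

*(v) Moves to a lower band.* We use the standard device of a randomly shifted grid. Put $b(z)=\lfloor\mu^{-2}\log m_z+\omega\rfloor$, with ω uniform on [0, 1]. If $a=m_{z'}/m_z<1$, then $Q_{zz'}=aQ_{z'z}$ and

$$\Pr\big(b(z')<b(z)\big)\le\mu^{-2}\log(1/a).$$

Since a log(1/a) ≤ 1, some ω gives $\sum_{b(z')<b(z)}Q_{zz'}\le N/\mu^2$. Fix that ω and relabel the bands, in order, by elements of [N]. Discard the paths that move to a lower band. The loss is at most 2V/μ.

*(vi) Large entries between the two roles.* Call a pair {z, z′}, possibly with z = z′, *bad* if it lies in one band, $z\in X_s$, $z'\in Y_t$, and $\max(Q_{zz'},Q_{z'z})\ge\theta$. Both of its entries are then at least $\theta e^{-\mu^2}$. By (5), there are o(V) bad pairs. Discarding the paths that use one in either direction loses o(V).

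**The skeleton.** In a free step, put C = Q. In a balanced step, obtain C from Q by zeroing the entries that lead to a lower band. Obtain T from C by zeroing the entries with $\max(Q_{zz'},Q_{z'z})<\theta$ and, in a balanced step, both entries of each bad pair.

Then T has at most 2N/θ nonzero entries. In a balanced step, the deletions within a band are symmetric, so $C,T\in\mathcal C(m,b)$. Removing the bad pairs gives T the zeros required by Definition 3.2.

Let P′ be the resulting product of the matrices (3). Each satisfies 0 ≤ G ≤ Q, so 0 ≤ P′ ≤ P. Every surviving path starts in $X_0$, ends in $Y_L$, and has $G_{z_sz_t}=Q_{z_sz_t}$ at each step. Its full weight is therefore counted in P′. Hence

$$\langle\Gamma,P-P'\rangle\le(3/\varepsilon+1)\big(O(V/\sqrt\mu)+o(V)\big).$$

Choose μ and then d₀ so that this is at most εV, and take Λ = max(3/ε, 4/θ). □

*Proof of Proposition 3.5.* Constants in this proof may depend on Λ. The *discrete data* of a skeleton are r, k, the sets $X_t$ and $Y_t$, the kinds of the steps, the band functions, and the supports of the $T_t$. They can be chosen in exp(O(V log V)) ways.

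Fix the discrete data, and put $m_t=1$ in free steps. The spaces $\tilde m_t\mathcal C_t$ are then fixed. Thus $\mathcal E=\sum_t\Phi_{t-1}\mathcal C_t\Psi_t$ is the range of a matrix Θ with V² rows, whose entries are polynomials of degree at most k in O(V) parameters. The parameters are the nonzero entries of the $T_t$ and the reciprocals of the entries of the $m_t$.

Let Π be the orthogonal projection onto $\mathcal E^\perp$. As s → ∞,

$$\Pi_s:=(I+s^2\Theta\Theta^\top)^{-1}\longrightarrow\Pi .$$

For each skeleton, choose s with $\|\Pi_s-\Pi\|\le1/V$ in operator norm, and treat s as one more parameter. The V⁴ entries of $\Pi_s$ lie in [−1, 1]. By Cramer's rule, they are ratios of polynomials of degree O(V²) with a common positive denominator.

Compare every entry with every multiple of V⁻³ in [−1, 1]. By Theorem A.2, these O(V⁷) comparisons have exp(O(V log V)) joint outcomes. Two matrices $\Pi_s$ with the same outcome differ by at most V⁻³ entrywise, and so by at most 1/V in operator norm.

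The skeletons therefore fall into exp(O(V log V)) classes, within which the projections Π differ by at most 3/V. For V > 3, the spaces in one class have equal codimension. Their distances from $\Xi_\tau$ differ by at most 3, since $|\Xi_\tau|_F\le V$.

Fix one representative of each class. The linear map $\Xi\mapsto\Xi_\tau$ has singular values 1 and τ. Hence $f(\Xi)=|\Pi\Xi_\tau|_F$ is convex and 1-Lipschitz, and

$$\mathbb Ef^2\ge p(1-p)\tau^2\operatorname{codim}\mathcal E .$$

By Theorem A.1, $f\ge(\mathbb Ef^2)^{1/2}-4-\frac\varepsilon2\sqrt{Vd}$ except with probability $4e^{-\varepsilon^2Vd/16}$. Since d = log² V, a union bound over the classes succeeds. The additive constants and the loss from the factor $\sqrt{1-p}$ are $o(\sqrt{Vd})$. □

*Proof of Theorem 3.1.* **The random matrix.** Let Γ be the indicator of the support of $\Xi+\Xi^\top$. With probability tending to one, the following hold.

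- (a) For all x and j, both $\sum_{y\le j}\Xi_{xy}$ and $\sum_{y\le j}\Xi_{yx}$ are within $d^{0.8}$ of jp.
- (b) Any two distinct rows of Γ share at most four ones.
- (c) For every x, at most two indices y have $\Xi_{xy}=\Xi_{yx}=1$.

Indeed, Bernstein's inequality bounds the failure probability of (a) by $4V^2\exp(-d^{0.6}/3)$. A failure of (b) gives two vertices with three common neighbors other than themselves, which has probability at most V⁵(2p)⁶. A failure of (c) has probability at most V³p⁴.

For each large V, fix Ξ satisfying (a)–(c) and the conclusion of Proposition 3.5 for ε and Λ(ε). By a diagonal argument, we may let $\varepsilon=\varepsilon_V$ tend to zero slowly enough that this is possible and that d ≥ d₀(ε, c). By (a) and (b), Γ meets the hypotheses of Proposition 3.4.

Obtain Ξ° from Ξ by zeroing the entries described in (c), so that Ξ° and its transpose have disjoint supports. Put

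$$\sigma=\sqrt{V/d},\qquad Z=\Xi_\tau/d,\qquad Z^\circ=\Xi^\circ_\tau/d.$$

Then 0 ≤ Z ≤ Γ/d and $|Z-Z^\circ|_F=o(\sigma)$. All row sums of Z° are 1 + o(1), and

$$|\operatorname{sym}Z^\circ|_F=\Big(\frac1{\sqrt2}+o(1)\Big)\sigma,\qquad|\operatorname{skew}Z^\circ|_F=\Big(\frac\tau{\sqrt2}+o(1)\Big)\sigma. \tag{7}$$

**The head.** Let $a=\lambda_+\Xi^\circ+\lambda_-(\Xi^\circ)^\top$, where

$$\lambda_\pm=2\log V\pm\operatorname{artanh}\tau\quad(\tau<1),\qquad\lambda_\pm=\pm2\log V\quad(\tau=1).$$

Entrywise, $e^a=c_\tau V^2\Xi^\circ_\tau+O(1)$ for a constant $c_\tau>0$. If a′ = a + o(1) uniformly over the entries, then

$$\operatorname{softmax}_j(a')_{xy}=(1+o(1))Z^\circ_{xy}+O(V^{-2}). \tag{8}$$

Let q = ⌈6 log⁹ V⌉. By Hoeffding's inequality and a union bound, there is $J\in\{\pm q^{-1/2}\}^{V\times q}$ such that every entry of $JJ^\top-I$ is at most log⁻⁴ V in absolute value. Set

$$F_0=\begin{pmatrix}\Xi^\circ J&J\end{pmatrix},\qquad W=\begin{pmatrix}0&\lambda_+I\\ \lambda_-I&0\end{pmatrix}.$$

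The rows of Ξ° have O(d) ones, so $F_0WF_0^\top=a+O(1/\log V)$ entrywise. Obtain F by subtracting the mean token from each row of F₀. This double-centers the score matrix. It changes each score by o(1), because the row and column means of a are O(d log V / V).

Define $A=\operatorname{softmax}_j(FWF^\top)$. By (8), $|A-Z^\circ|_F=o(\sigma)$, so (7) also holds for A. By (1), β = 0. If τ = 1, then W is skew and log K = 0. If τ < 1, then entrywise

$$\zeta=(\operatorname{artanh}\tau)\big(\Xi^\circ-(\Xi^\circ)^\top\big)+o(1),\qquad\log K=(2\log V)\big(\Xi^\circ+(\Xi^\circ)^\top\big)+o(1).$$

The computation (8), with τ replaced by 0, gives $|A_{\rm met}-\operatorname{sym}Z^\circ|_F=o(\sigma)$. This proves the claims about ζ and $A_{\rm met}$.

**Lower bound.** Let $P\in\mathcal S_r$ and 0 ≤ g ≤ g₀. If g < 1, absorb gI into the stack as a reversible layer. We may thus assume 1 ≤ g ≤ g₀. If $|gP|_F>3\sigma$, then $|Z-gP|_F\ge(2-o(1))\sigma$, which suffices.

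Otherwise Proposition 3.4 provides $\mathcal E$ and P′. Since 0 ≤ P′ ≤ P and 0 ≤ Z ≤ Γ/d,

$$|Z-gP|_F^2\ge|Z-gP'|_F^2-2g\langle Z,P-P'\rangle\ge\operatorname{dist}(Z,\mathcal E)^2-2g_0\varepsilon\sigma^2 .$$

Propositions 3.3 and 3.5 give

$$\frac{\operatorname{dist}(Z,\mathcal E)}\sigma\ge\frac\tau V\left(\binom{V-r}2-2\varepsilon V^2\right)_+^{1/2}-\varepsilon=\frac\tau{\sqrt2}\Big(1-\frac rV\Big)-o(1),$$

uniformly in r. The lower bound follows from (7) and $|A-Z|_F=o(\sigma)$.

**Upper bound.** Let M = [V − r] and S = [V] ∖ M. Let π be the involution that exchanges each y ∈ S with the register y + r. Obtain Z′ from Z° by replacing its M × M block with the symmetric part of that block. By (a) and (c), the row sums of Z′ are 1 + o(1), and

$$|Z^\circ-Z'|_F^2=\frac{\tau^2}{2d^2}\sum_{x,y\in M}\Xi^\circ_{xy}=\frac{\tau^2}2\Big(\Big(1-\frac rV\Big)^2+o(1)\Big)\sigma^2 .$$

The row normalization Z″ of Z′ differs from Z′ by o(σ).

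Define a row-stochastic R₁ by $(R_1)_{x,\pi(y)}=Z''_{xy}$ for x, y ∈ [V], with absorbing registers. Order the bands as S, then M, then the registers. No entry of R₁ leads to a lower band. Its diagonal blocks are zero, a positive row scaling of a symmetric matrix, and the identity. Let R₂ be the symmetric permutation matrix of π.

By Proposition 2.1, both matrices are limits of diffusive heads. The token block of R₁R₂ is Z″, which therefore lies in the closure of $\mathcal D_r$. □

### B.3 SECTION 4

*Proof of Theorem 4.1.* Suppose r < V, and let

$$\Omega=\{(x,y)\in[V]^2:\ x=1,\ \text{or } y=1,\ \text{or } x<y\le V-r\}.$$

Under a uniformly random relabeling of the tokens, each entry falls in Ω with probability at most $\frac2V+\frac12(1-r/V)^2$. Fix a labeling for which $\sum_\Omega A_{xy}^2$ is at most this fraction of $|A|_F^2$. Put $s_x=\sum_{y:(x,y)\in\Omega}A_{xy}$, and let π be as in the preceding proof.

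In R₁, position 1 and the registers are absorbing. Each token x ≥ 2 sends mass $A_{xy}$ to π(y) for every (x, y) ∉ Ω, and sends mass $s_x$ to position 1. Every move goes to a register or to a token of no larger index, so R₁ is triangular.

In R₂, each register y + r sends all its mass to y, position 1 spreads its mass uniformly over [V], and the other tokens are absorbing. This matrix is also triangular.

By Proposition 2.1, the token block P of R₁R₂ lies in the closures of $\mathcal D_r$ and $\mathcal F_r$. Its error is

$$(A-P)_{xy}=A_{xy}\mathbf 1_{(x,y)\in\Omega}-s_x/V .$$

Subtracting the mean of a row does not increase its norm, so $|A-P|_F^2\le\sum_\Omega A_{xy}^2$. If r = V, take Ω = ∅ and treat position 1 like the other tokens. This gives P = A. □

*Proof of Corollary 4.2.* Theorem 4.1 gives the upper bound. All three classes lie in the closure of $\mathcal S_r$. For τ = 1, the heads of Theorem 3.1 have $|\operatorname{skew}A|_F=(1/\sqrt2+o(1))|A|_F$, which gives the lower bound. □

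*Proof of Corollary 4.3.* Put $g=\operatorname{tr}\bar W/n$. Then |g| ≤ g₀ and $|\bar W|_F^2\ge ng^2$, so

$$\mathbb E|AU-PU\bar W|_F^2=n|A|_F^2-2ng\langle A,P\rangle+|P|_F^2|\bar W|_F^2\ge n|A-gP|_F^2 .$$

Also $\mathbb E|AU|_F^2=n|A|_F^2$. If g < 0, nonnegativity gives $|A-gP|_F\ge|A|_F$. Otherwise apply Theorem 3.1, using $|\operatorname{skew}A|_F/|A|_F\to\tau/\sqrt{1+\tau^2}$. □
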